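# COMPUTING THE DISTRIBUTIONS OF WEAKLY NONLINEAR MODELS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The look-ahead estimator computes densities at the Monte Carlo rate, but the number of draws it needs can be exponential in the dimension. We show that an iterated version has polynomial cost for weakly nonlinear models with Gaussian shocks. The target is the density of $B\xi+h(\xi)+W$, where $\xi$ and $W$ are independent standard normal vectors of dimension at most $d$, the matrix $B$ has bounded norm, and $h$ is any map whose Lipschitz constant is at most a small multiple of $1/\log^2(d/\varepsilon)$. The estimator is unbiased and has expected $L_1$ error at most $\varepsilon$. Up to logarithmic factors, it uses $O((d/\varepsilon)^4)$ evaluations of the model per point. No convexity, sparsity or further smoothness is required. Applications include marginal densities, stationary densities and likelihoods of stable, weakly nonlinear autoregressions. A polynomial time method for all bounded Lipschitz constants would break every local pseudorandom generator that doubles the length of its input.

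## 1. INTRODUCTION

Simulation is often chosen over discretization because a model has too many state variables for a grid. For computing densities, the look-ahead estimator of Henderson and Glynn (2001) appears well suited to such models. Stachurski (2005) showed that its expected $L_1$ error is $O(n^{-1/2})$ for a large class of them, whatever the dimension. He also observed that the dimension typically affects the constants in such bounds. In fact the constant can grow exponentially, even for a linear autoregression. Whether the distribution of a large nonlinear model can be computed at reasonable cost is therefore a separate question.

This paper gives a positive answer for Gaussian shocks and weak nonlinearity. The model is a linear map of bounded norm, plus a Lipschitz remainder, plus Gaussian noise. Provided that the Lipschitz constant of the remainder is at most a small multiple of $1/\log^2 d$, where $d$ is the dimension, the density can be evaluated to any fixed $L_1$ accuracy at a cost polynomial in $d$. The remainder is otherwise arbitrary. It may have kinks, every variable may interact with every other, and the density may be far from all Gaussian densities.

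The same computation produces a draw from approximately the conditional distribution of the shocks given the outcome, with an error that is small on average over outcomes. These conditional distributions can have many modes. Our main tool is a dimension-free inequality which shows that, for typical outcomes, any failure to move between modes has almost no effect on time averages.

Some restriction on the nonlinearity is needed. Under a cryptographic conjecture, no polynomial time method exists when the Lipschitz constant is a large fixed number. The range between $1/\log^2 d$ and a constant remains open.

## 2. FORMULATION OF THE PROBLEM

Consider a state vector in $\mathbb R^k$ that evolves according to

$$X_t=g_t(X_{t-1})+W_t,\qquad X_0=x_0,\tag{1}$$

where the shocks are independent with standard normal density $\psi$. We wish to compute the density $\varphi_T$ of $X_T$, or the stationary density $\varphi_\infty$ when there is one.

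A density in many variables cannot be tabulated. By computing it we mean providing a randomized procedure that returns a number $\hat\varphi(y)$ at any requested point $y$. The cost is that of one call, and the error is $\mathbb E\int|\hat\varphi(y)-\varphi(y)|\,dy$. Equivalently, the error is the expected relative error at a point drawn from the target density $\varphi$.

**2.1. Existing Methods.** The look-ahead estimator draws independent copies of $X_{T-1}$ and returns

$$\frac1n\sum_{i=1}^n\psi\big(y-g_T(X^i_{T-1})\big).\tag{2}$$

Its theory has been developed by Stachurski and Martin (2008) and Braun, Li and Stachurski (2012). Related conditional estimators are studied by L'Ecuyer, Puchhammer and Ben Abdellah (2022). When $g_T(X_{T-1})$ is subgaussian, Goldfeld et al. (2020) bound the expected $L_1$ error of (2) by $e^{O(k)}n^{-1/2}$.

The exponential factor cannot be removed. Let $\varphi$ be the $N(0,s^2I)$ density with $s>1$, and let $f=\sum_{i\le n}a_i\psi(\cdot-z_i)$ be any mixture of $n$ translates of $\psi$. A Gaussian integral gives $\int\sqrt{\varphi\,\psi(\cdot-z)}\le(2s/(1+s^2))^{k/2}$ for every $z$. Since $\sum_i\sqrt{a_i}\le\sqrt n$,

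$$\int|f-\varphi|\ \ge\ 2-2\int\sqrt{f\varphi}\ \ge\ 2-2\sqrt n\Big(\frac{2s}{1+s^2}\Big)^{k/2}.$$

For the stationary density of $X_t=0.8X_{t-1}+W_t$, an error below one requires $n\ge\frac14(17/15)^k$. Particle filters suffer from a similar collapse (Bengtsson, Bickel and Li, 2008).

Known ways of avoiding exponential cost use additional structure. This may be log-concavity (Ge, Lee and Lu, 2020), independent coordinates (Beskos, Crisan and Jasra, 2014), or local interactions when only local marginals are wanted (Rebeschini and van Handel, 2015). It may also be a large sample that makes the posterior nearly Gaussian or locally log-concave (Belloni and Chernozhukov, 2009; Nickl and Wang, 2024).

We assume instead that $g_t$ is linear up to a remainder with small Lipschitz constant $\delta$. Such a remainder can still displace the state by a random vector of length about $\delta\sqrt k$. Direct comparison with the linear model therefore calls for $\delta$ of order $k^{-1/2}$. Our results allow order $1/\log^2k$, and we know of no earlier polynomial bound for general Lipschitz remainders of that size.

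**2.2. Looking Ahead in Small Steps.** The estimator (2) fails because $y$ is so informative about the earlier shocks that almost no simulated path is compatible with it. The remedy is to reveal $y$ gradually. We split it at random into $n$ increments, each of which carries little information. The conditional density of each increment, given the earlier ones, is estimated by a look-ahead average along a Metropolis chain. These estimates are then multiplied.

The ingredients of this algorithm are known. It is a form of annealed importance sampling (Neal, 2001) that uses all states of each chain, as in Dau and Chopin (2022). The intermediate distributions are those of stochastic localization (Eldan, 2013). The chain is the preconditioned Crank–Nicolson algorithm (Cotter et al., 2013). Our contribution is the error bound.

## 3. THE GENERAL MODEL

Let $\xi$ and $W$ be independent standard normal vectors in $\mathbb R^m$ and $\mathbb R^k$, and put $d:=\max\{m,k\}$. Let $\gamma$ be the distribution of $\xi$. For a map $G\colon\mathbb R^m\to\mathbb R^k$, the random vector

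$$Y=G(\xi)+W\tag{3}$$

has density $\varphi(y)=\mathbb E\,\psi(y-G(\xi))$. In (1) we can take $Y=X_T$ and $\xi=(W_1,\dots,W_{T-1})$.

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|V\|:=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. The symbol $\|\cdot\|_1$ denotes the $L_1$ norm of a function of $y$, or the total variation norm of a signed measure. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

**Assumption 3.1.** We have $G(x)=Bx+h(x)$, where $B$ is a matrix with $1+|B|^2\le\sigma^2$, and $h$ is $L$-Lipschitz for some $L\in(0,1]$.

In particular, $G$ is $2\sigma$-Lipschitz. The algorithm uses only the number $\sigma$ and values of $G$. It does not need to know $B$ or $h$ separately.

Fix $n\ge2$ and put $\Delta:=(512\,\sigma^2d\log^2n)^{-1}$. Given a positive $\gamma$-integrable function $\lambda$, a *Metropolis step for* $\lambda$ from the point $x$ proposes

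$$x'=(1-\Delta)x+\sqrt{2\Delta-\Delta^2}\,\zeta,\qquad\zeta\sim\gamma,$$

and moves to $x'$ with probability $\min\{1,\lambda(x')/\lambda(x)\}$. This step is reversible with respect to $\lambda\,d\gamma$.

The *iterated look-ahead estimator* at $y$ is computed as follows.

1. Draw independent $N(0,I/n)$ vectors $v_1,\dots,v_n$ in $\mathbb R^k$, conditioned to sum to $y$. (Draw them without the condition, subtract their average, and add $y/n$.) Define
$$w_j(x):=\exp\Big(\langle v_j,G(x)\rangle-\frac{|G(x)|^2}{2n}\Big),\qquad\lambda_j:=w_1\cdots w_j,\qquad\lambda_0:=1.$$

2. Draw $\xi_0$ from $\gamma$.

3. For $j=1,\dots,n$, set $\xi_j^1:=\xi_{j-1}$ and generate $\xi_j^2,\dots,\xi_j^n$ by successive Metropolis steps for $\lambda_{j-1}$. Put
$$\bar w_j:=\frac1n\sum_{i=1}^nw_j(\xi_j^i).$$
Select $\xi_j$ from these $n$ states with probabilities proportional to $w_j(\xi_j^i)$.

4. Return $\hat\varphi_n(y):=\psi(y)\,\bar w_1\cdots\bar w_n$.

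One call takes at most $n^2$ evaluations of $G$ and $O(dn^2)$ other operations. Let $\hat\pi_n(\cdot\,|\,y)$ be the distribution of the final state $\xi_n$, and let $\pi(\cdot\,|\,y)$ be the conditional distribution of $\xi$ given $Y=y$.

## 4. GLOBAL ERROR BOUNDS

The nonlinearity enters our bounds only through the number

$$\theta:=\exp\Big(-\frac1{2000\,\sigma\sqrt L}\Big),$$

which tends to zero faster than every power of $L$.

**Theorem 4.1.** *Let Assumption 3.1 hold. Then $\mathbb E\hat\varphi_n(y)=\varphi(y)$ for every $y$, and*

$$\mathbb E\|\hat\varphi_n-\varphi\|_1\ \le\ C\sigma^2d\,\frac{\log n}{\sqrt n}+C\sigma\sqrt{d\,\theta}.\tag{4}$$

*The same bound holds for $\int\|\hat\pi_n(\cdot\,|\,y)-\pi(\cdot\,|\,y)\|_1\,\varphi(y)\,dy$.*

Making each term of (4) at most $\varepsilon/2$ gives the polynomial cost bound.

**Corollary 4.1.** *Let $0<\varepsilon\le1/2$, and let Assumption 3.1 hold with*

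$$\sigma^2L\,\log^2(\sigma d/\varepsilon)\le c.\tag{5}$$

*For $n=\lceil C\sigma^4d^2\varepsilon^{-2}\log^2(\sigma d/\varepsilon)\rceil$, both errors in Theorem 4.1 are at most $\varepsilon$. One call then uses $O\big(\sigma^8(d/\varepsilon)^4\log^4(\sigma d/\varepsilon)\big)$ evaluations of $G$.*

We have not optimized the constants, and the value of $c$ supplied by the proof is very small. The result describes how cost grows with dimension and is not intended as a guide to tuning.

Averaging over $y$ is essential. Suppose that $B=0$, $m=k=1$, and $h$ is either zero or a tent of height one and slope $L$ at an unknown location. A fixed number of evaluations is unlikely to find the tent, yet it dominates $\varphi(y)$ when $y$ is large. No method of bounded cost can therefore have small relative error at every point.

Next we ask how far (5) could be relaxed. Call a map $P\colon\{-1,1\}^m\to\{-1,1\}^{2m}$ *$b$-local* if each output $a$ depends only on a nonempty set $S_a$ of at most $b$ inputs, and each input belongs to at most $b$ of these sets. It is conjectured that, for some fixed $b$, there are such maps whose output on a uniform input cannot be distinguished from a uniform string in polynomial time. Applebaum (2016) surveys the candidates.

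**Proposition 4.1.** *For each $b$ there is a finite $L_b$ with the following property. Suppose that an algorithm using evaluations of $G$ runs in time polynomial in $d$, and has expected $L_1$ error at most $1/100$ in (3) for every $L_b$-Lipschitz $G$. Then there is a polynomial time test which, given any $b$-local $P$ with $m$ large, accepts the output of $P$ on a uniform input with probability at least $0.9$, and accepts a uniform string with probability at most $1/2$.*

Under the conjecture, and for bounded $\sigma$, condition (5) is thus sharp up to its logarithmic factor. Cryptographic reductions for related problems were given by Chen et al. (2022) and Gupta et al. (2024).

## 5. RATES OF CONVERGENCE FOR TIME AVERAGES

The usual way to control a Metropolis average is to bound the spectral gap of the chain. Under Assumption 3.1 no bound holds uniformly in $y$. If $G(x)=L|x|$ on the line, for example, then for large $y$ the distribution $\pi(\cdot\,|\,y)$ has two distant modes. The next theorem takes the place of a spectral gap.

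**Theorem 5.1.** *Let Assumption 3.1 hold. Let $f(x,y)$ be bounded and measurable, and continuously differentiable in $x$ with bounded gradient. If $\mathbb E[f(\xi,Y)\,|\,Y]=0$, then*

$$\big\|\mathbb E[f(\xi,Y)\,|\,\xi]\big\|\ \le\ 8\,\|\nabla_xf(\xi,Y)\|+3\theta\,\|f(\xi,Y)\|.\tag{6}$$

A function that labels well separated modes has a small gradient in $x$. The theorem allows such functions to exist, but says that they are almost uncorrelated with every function of $\xi$ alone. This is enough to control time averages.

**Theorem 5.2.** *Let Assumption 3.1 hold. Draw $(\xi,Y)$ from (3), set $\xi^1:=\xi$, and generate $\xi^2,\dots,\xi^n$ by Metropolis steps for $\lambda(x)=\psi(Y-G(x))$. For every real function $u$ with $\mathbb Eu(\xi)^4\le1$,*

$$\mathbb E\Big(\frac1n\sum_{i=1}^nu(\xi^i)-\mathbb E[u(\xi)\,|\,Y]\Big)^2\ \le\ C\Big(\frac{\sigma^2d\log^2n}{n}+\theta\Big).$$

Inequality (6) resembles the weak Poincaré inequalities of Röckner and Wang (2001), which Huang et al. (2025) combine with annealing to sample spherical spin glasses. Its proof uses polynomial approximation, a tool also used by Gatmiry, Kelner and Lee (2024) to learn Gaussian mixtures in quasi-polynomial time. Here the polynomials appear only in the analysis, so their number does not affect the cost.

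## 6. EXAMPLES AND APPLICATIONS

We return to the dynamic model (1).

**Assumption 6.1.** For every $t$ we have $g_t(x)=A_tx+r_t(x)$, where $r_t$ is $\delta$-Lipschitz, $\delta>0$, and $|A_t|+\delta\le\alpha<1$.

We also allow the state to be observed with error. Let $O_t=M_tX_t+V_t$, where $M_t$ has at most $k$ rows, $|M_t|\le b$ for some $b\ge1$, and the $V_t$ are standard normal vectors, independent of each other and of the shocks.

**Proposition 6.1.** *Let Assumption 6.1 hold, let $0<\varepsilon\le1/2$, and suppose that*

$$b^3\,\delta\,\log^2\frac{bkT}{(1-\alpha)\varepsilon}\ \le\ c\,(1-\alpha)^4.\tag{7}$$

*Each of the following densities can be computed with expected $L_1$ error at most $\varepsilon$. The number of arithmetic operations and evaluations of the maps $g_t$ per point is polynomial in $k$, $T$, $b$, $1/(1-\alpha)$ and $1/\varepsilon$.*

*(i) The marginal density $\varphi_T$. Here one may take $b=1$.*

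*(ii) The stationary density $\varphi_\infty$, if $g_t=g$ for all $t$ and $|g(x_0)-x_0|\le\sqrt k$. Here one may take $b=T=1$.*

*(iii) The joint density of $(O_1,\dots,O_T)$.*

Part (iii) concerns the likelihood of a nonlinear state space model. When the data come from the model, the likelihood is estimated without bias and with expected relative error at most $\varepsilon$. The state path generated by $\xi_n$ has the conditional distribution of $(X_1,\dots,X_T)$ given the data, up to an average $L_1$ error of $\varepsilon$. For data from another source the estimator remains unbiased, but we make no claim about its accuracy.

**Example 6.1.** Consider $k$ sectors whose responses are asymmetric:

$$X_t=AX_{t-1}+\delta N\max\{X_{t-1},0\}+W_t.$$

The maximum is taken coordinatewise, and $A$ and $N$ are arbitrary matrices with $|A|+\delta\le\alpha$ and $|N|\le1$. For fixed $\alpha<1$, the stationary density can be computed in polynomial time once $\delta$ is at most a small multiple of $1/\log^2(k/\varepsilon)$.

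Such models need not be close to Gaussian. Take $A=0$, $N=I$, $x_0=0$ and $T=2$. The coordinates of $X_2$ are independent, with third central moment $c\delta^3$ and bounded sixth moment. Comparing means and third moments shows that each coordinate has squared Hellinger distance at least $c\delta^6$ from its reflection about any point. Hence $\varphi_2$ has $L_1$ distance at least $2-2e^{-c\delta^6k}$ from each of its point reflections. Since a Gaussian density is symmetric about its mean, every Gaussian approximation has error at least $1-e^{-c\delta^6k}$. This bound tends to one when $\delta$ is of order $1/\log^2k$.

**Example 6.2.** Weak nonlinearity also arises from small shocks. Let

$$X_t=N\chi(X_{t-1})+sW_t,\qquad X_0=0.$$

Here $\chi$ acts on each coordinate, with $\chi(0)=0$, $|\chi'|\le1$ and $|\chi''|\le1$. The absolute row and column sums of $N$ are at most $\alpha<1$.

The process $X_t/s$ has the form (1), with linear part $\chi'(0)N$ and a remainder that is $sR$-Lipschitz on the cube $[-R,R]^k$. Each of its coordinates has absolute mean at most $1/(1-\alpha)$, and is a $1/(1-\alpha)$-Lipschitz function of the shocks. Take $R=C\sqrt{\log(kT/\varepsilon)}/(1-\alpha)$. By Gaussian concentration, the process stays in the cube until time $T$ with probability at least $1-\varepsilon/4$.

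Composing the remainder with projection onto the cube therefore changes $\varphi_T$ by at most $\varepsilon/2$ in $L_1$. For fixed $\alpha$, Proposition 6.1(i) applies to the modified model, with modulus $(1+\alpha)/2$, whenever $s$ is at most a small multiple of $\log^{-5/2}(kT/\varepsilon)$.

## 7. PROOFS

We use the following standard facts about a standard normal vector $\Gamma$ (see Bogachev, 1998).

- Let $V=V(\Gamma)$ be locally Lipschitz, with $V$ and $\nabla V$ square integrable. Its Hermite expansion can be differentiated term by term, and $\|\nabla V\|^2=\sum_jj\|V^{(j)}\|^2$, where $V^{(j)}$ is the component of degree $j$. The same holds when gradient and degree refer to a subset of the coordinates. In particular, $\operatorname{Var}V\le\|\nabla V\|^2$, which is the Poincaré inequality.
- For $0<\rho<1$, the operator that sends $V$ to $w\mapsto\mathbb EV(\rho w+\sqrt{1-\rho^2}\,\Gamma)$ multiplies $V^{(j)}$ by $\rho^j$. It is a self-adjoint contraction.
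- If $V$ is $1$-Lipschitz, then $\mathbb E(V-\mathbb EV)^4\le C$.

The first lemma compares polynomials in a Gaussian vector with polynomials in a Lipschitz perturbation of it. The two vectors may be far apart, but the two spaces of polynomials are close.

**Lemma 7.1.** *Let $(\Lambda,\Lambda')$ be standard normal, with $\Lambda\in\mathbb R^k$. Let $\tilde Y=\Lambda+\tilde h(\Lambda,\Lambda')$, where $\tilde h$ is $L$-Lipschitz, and suppose that $\tilde Y$ has a density. Let $D\ge1$ be an integer with $12DL\le1$, and let $\Pi$ be the orthogonal projection onto the polynomials in $\Lambda$ of degree at most $D$. If $V$ is square integrable and $\mathbb E[V\,|\,\tilde Y]=0$, then $\|\Pi V\|\le\frac12\|V\|$.*

*Proof.* The *splitting at level $j$* of a function $Q$ of $(\Lambda,\Lambda')$ is the orthogonal decomposition $Q=Q_0+Q_1+Q_2$ of its Hermite expansion defined as follows. The terms involving only $\Lambda$ form $Q_0$ if their degree is at most $j$, and $Q_1$ otherwise. The terms involving $\Lambda'$ form $Q_2$.

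We claim that if $Q=q(\tilde Y)$ for a polynomial $q$ of degree at most $j\le D$, then its splitting at level $j$ satisfies

$$\max\{\|Q_1\|,\|Q_2\|\}\le4jL\,\|Q_0\|.\tag{8}$$

This is clear for $j=0$. For $j\ge1$, put $R:=(\nabla q)(\tilde Y)$ and split each coordinate of $R$ at level $j-1$. By the induction hypothesis, $\|R_1\|$ and $\|R_2\|$ are at most $4(j-1)L\|R_0\|\le\frac13\|R_0\|$. Hence $\|R\|\le\frac65\|R_0\|$.

The chain rule gives, almost surely,

$$|\nabla_\Lambda Q-R|\le L|R|,\qquad|\nabla_{\Lambda'}Q|\le L|R|.$$

Moreover, $\nabla_\Lambda$ carries the splitting of $Q$ at level $j$ to the splitting of $\nabla_\Lambda Q$ at level $j-1$. Therefore

$$\sqrt j\,\|Q_0\|\ge\|\nabla_\Lambda Q_0\|\ge\|R_0\|-L\|R\|\ge\big(1-\tfrac65L\big)\|R_0\|,$$

$$\sqrt j\,\|Q_1\|\le\|\nabla_\Lambda Q_1\|\le\|R_1\|+L\|R\|\le\big(4j-\tfrac{14}5\big)L\|R_0\|,$$

$$\sqrt j\,\|Q_2\|\le\sqrt j\,\|\nabla_{\Lambda'}Q\|\le\tfrac65\sqrt j\,L\|R_0\|\le\big(4j-\tfrac{14}5\big)L\|R_0\|.$$

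Since $jL\le1/12$, we have $4j-\frac{14}5\le4j(1-\frac65L)$. This proves (8).

At level $D$, (8) gives $\|Q-\Pi Q\|\le\frac{\sqrt2}3\|\Pi Q\|\le\frac12\|\Pi Q\|$. Thus $\Pi$ is injective on the polynomials in $\tilde Y$ of degree at most $D$. Because $\tilde Y$ has a density, this space has the same finite dimension as the range of $\Pi$. It therefore contains a $Q$ with $\Pi Q=\Pi V$. As $\mathbb E[VQ]=0$,

$$\|\Pi V\|^2=\mathbb E[V\,\Pi Q]=\mathbb E[V(\Pi Q-Q)]\le\tfrac12\|V\|\,\|\Pi V\|.\qquad\square$$

For Theorem 5.1, we smooth $f(\xi,Y)$ slightly in the noise $W$, with a parameter $\rho$ just below one. The result is exactly orthogonal to every function of $W+\rho G(\xi)$. If $\nabla_xf$ is small, it also behaves locally like a function of $W+\rho^{-1}G(\xi)$. Lemma 7.1 shows that these properties are compatible only for functions of high degree in $W$, and the smoothing makes those exponentially small.

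*Proof of Theorem 5.1.* Define

$$\kappa:=\sigma\sqrt{12L},\qquad\rho:=e^{-\kappa},\qquad J:=(24\kappa)^{-2},\qquad D:=\lfloor1/(12L)\rfloor.$$

Then $\kappa J=1/(576\kappa)$, so $e^{-\kappa J}\le\theta$. If $\kappa J<1$, then $3\theta>1$ and (6) is trivial. We may therefore assume that $\kappa\le1/576$. It follows that $L\le\kappa$, $D\ge1$ and $\sqrt{D+1}\ge\sigma/\kappa$.

Write $F:=f(\xi,G(\xi)+W)$ and $a:=\|\nabla_xf(\xi,Y)\|$. Let $U$ be the operator that multiplies the component of degree $j$ in $W$ by $\rho^j$, and put $V:=UF$. Explicitly,

$$V=\tilde f(\xi,G(\xi)+\rho W),\qquad\tilde f(x,y):=\int f\big(x,y+\sqrt{1-\rho^2}\,w\big)\psi(w)\,dw.$$

Since $\mathbb E[V\,|\,\xi]=\mathbb E[F\,|\,\xi]$, it suffices to bound $\|V\|$. The function $\tilde f$ is continuously differentiable with bounded derivatives. By the chain rule, almost surely,

$$\nabla_\xi V=U[\nabla_xf(\xi,Y)]+\rho^{-1}(B+h'(\xi))^{\top}\nabla_WV,\tag{9}$$

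where $h'$ is the Jacobian of $h$. The first term on the right has norm at most $a$.

Put $\Omega:=I+\rho^2BB^\top$ and $\Lambda:=\Omega^{-1/2}(W+\rho B\xi)$. After an orthogonal change of coordinates, $(\xi,W)$ becomes a standard normal vector $(\Lambda,\Lambda')$. With $\Pi$ as in Lemma 7.1, we bound the three terms of

$$V=\Pi V+\big(\mathbb E[V\,|\,\Lambda]-\Pi V\big)+\big(V-\mathbb E[V\,|\,\Lambda]\big).$$

*First term.* For bounded measurable $q$,

$$U[q(W+\rho G(\xi))]=\int q\big(\rho Y+\sqrt{1-\rho^2}\,w\big)\psi(w)\,dw.$$

This is a function of $Y$, and hence is orthogonal to $F$. Since $U$ is self-adjoint, we obtain $\mathbb E[V\,|\,\tilde Y]=0$ for

$$\tilde Y:=\Omega^{-1/2}(W+\rho G(\xi))=\Lambda+\rho\,\Omega^{-1/2}h(\xi).$$

This vector has a density, and its last term is $L$-Lipschitz because $|\Omega^{-1/2}|\le1$. Lemma 7.1 gives $\|\Pi V\|\le\frac12\|V\|$.

*Second term.* This consists of Hermite terms of $V$ of total degree greater than $D$. By (9), the full gradient satisfies

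$$\|\nabla V\|\le a+\sqrt{1+\rho^{-2}(|B|+L)^2}\,\|\nabla_WV\|\le a+2\sigma\|\nabla_WV\|.$$

Consequently,

$$\big\|\mathbb E[V\,|\,\Lambda]-\Pi V\big\|\le\frac{\|\nabla V\|}{\sqrt{D+1}}\le a+2\kappa\|\nabla_WV\|.$$

*Third term.* Given $\Lambda$, the vector $\xi$ is normal with covariance $\Sigma:=(I+\rho^2B^\top B)^{-1}$, and $W=\Omega^{1/2}\Lambda-\rho B\xi$. The Poincaré inequality for this conditional distribution gives

$$\big\|V-\mathbb E[V\,|\,\Lambda]\big\|\le\big\|\Sigma^{1/2}\big(\nabla_\xi V-\rho B^\top\nabla_WV\big)\big\|.$$

Substitute (9), and use $|\Sigma^{1/2}|\le1$ and $|\rho\,\Sigma^{1/2}B^\top|\le1$. The right side is at most

$$a+\big(\rho^{-2}-1+\rho^{-1}L\big)\|\nabla_WV\|\le a+4\kappa\|\nabla_WV\|.$$

Adding the three bounds yields

$$\tfrac12\|V\|\le2a+6\kappa\|\nabla_WV\|.\tag{10}$$

Finally, let $F^{(j)}$ be the component of $F$ of degree $j$ in $W$. Since $\kappa J\ge1$, the function $j\mapsto je^{-2\kappa j}$ decreases for $j\ge J$. Splitting the sum at $J$,

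$$\|\nabla_WV\|^2=\sum_jje^{-2\kappa j}\|F^{(j)}\|^2\le J\|V\|^2+J\theta^2\|F\|^2.$$

As $6\kappa\sqrt J=1/4$, (10) gives $\frac12\|V\|\le2a+\frac14\|V\|+\frac14\theta\|F\|$. Thus $\|V\|\le8a+\theta\|F\|$. $\square$

*Proof of Theorem 5.2.* By truncation we may assume that $u$ is bounded. Regard functions of $(x,y)$ as random variables by evaluating them at $(\xi,Y)$, and let $K$ be the transition operator of the Metropolis step, which leaves $y$ fixed. It is self-adjoint, contracts every $L_p$ norm, and preserves conditional expectations given $Y$. Put

$$u_0:=u(\xi)-\mathbb E[u(\xi)\,|\,Y],\qquad S:=\frac1{n^2}\sum_{i,l=1}^nK^{|i-l|},\qquad f:=Su_0.$$

Then $f$ is bounded, $\mathbb E[f\,|\,Y]=0$, $\|f\|\le1$ and $\mathbb Ef^4\le16$. The chain is stationary, so the mean squared error in the theorem equals

$$\mu:=\mathbb E[u_0f]=\mathbb E[u(\xi)f].$$

The operator $S$ is positive semidefinite, since its quadratic form is the second moment of a time average. It commutes with $K$. For each $i$, the sum $(I-K)\sum_lK^{|i-l|}$ telescopes to $I-K^i+K-K^{n-i+1}$. Hence $(I-K)S$ has norm at most $4/n$, and

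$$\mathcal E:=\mathbb E[f\,(I-K)f]\le\frac4n\|S^{1/2}u_0\|^2=\frac{4\mu}n.\tag{11}$$

To apply Theorem 5.1 we need a smooth approximation to $f$. Let $Z:=\sqrt{1-\Delta}\,\xi+\sqrt\Delta\,\zeta$, where $\zeta\sim\gamma$ is independent of $(\xi,Y)$. Define

$$\bar f(Z,Y):=\mathbb E[f\,|\,Z,Y],\qquad\eta:=\|f-\bar f(Z,Y)\|.$$

We first bound $\eta$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $Z$. Then $(\xi,\xi')$ has the law of a draw from $\gamma$ together with its Metropolis proposal. Write

$$p:=\psi(y-G(\xi)),\qquad p':=\psi(y-G(\xi')),\qquad\bar p:=\mathbb E[p\,|\,Z],$$

and $H:=f(\xi,y)-f(\xi',y)$. Then

$$\mathcal E=\frac12\,\mathbb E\int\min\{p,p'\}H^2\,dy,\qquad\eta^2=\frac12\,\mathbb E\int\frac{pp'}{\bar p}H^2\,dy.$$

For the second identity, note that the weight $pp'/\bar p$ defines a probability measure $\nu$ for $(Z,\xi,\xi',y)$. Under $\nu$, the triple $(Z,\xi,y)$ has the law of $(Z,\xi,Y)$, and $\xi,\xi'$ are independent and identically distributed given $(Z,y)$.

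Let $\mathcal B$ be the event $\max\{p,p'\}>e\bar p$. Off $\mathcal B$ we have $pp'/\bar p\le e\min\{p,p'\}$. Since $\int H^4d\nu\le4^4$, the Cauchy–Schwarz inequality gives

$$\eta^2\le e\,\mathcal E+8\,\nu(\mathcal B)^{1/2}.$$

Take $q:=4\log n>1$. By Markov's inequality and conditional Jensen's inequality,

$$\nu(\mathcal B)\le2e^{-q}\,\mathbb E\int\frac{p^{q+1}}{\bar p^{\,q}}\,dy\le2e^{-q}\,\mathbb E\int\frac{p^{q+1}}{(p')^q}\,dy=2e^{-q}\,\mathbb E\exp\Big(\frac{q(q+1)}2|G(\xi)-G(\xi')|^2\Big).$$

Now $G$ is $2\sigma$-Lipschitz and $\xi-\xi'\sim N(0,2\Delta I)$. The last expectation is therefore at most

$$(1-16q^2\sigma^2\Delta)^{-m/2}=\Big(1-\frac1{2d}\Big)^{-m/2}\le2.$$

Thus $\nu(\mathcal B)\le4n^{-4}$. Together with (11), this gives

$$\eta^2\le\frac{4e\mu}n+\frac{16}{n^2}.\tag{12}$$

Now define $\hat f(x,y):=\mathbb E\bar f(\sqrt{1-\Delta}\,x+\sqrt\Delta\,\zeta,\,y)$. This function is bounded and smooth in $x$, with bounded gradient. Since $\hat f(\xi,Y)=\mathbb E[\bar f(Z,Y)\,|\,\xi,Y]$, we have $\mathbb E[\hat f\,|\,Y]=0$, $\|\hat f\|\le1$ and $\|\hat f-f\|\le\eta$. Differentiating the Gaussian kernel gives

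$$\nabla_x\hat f(\xi,Y)=\sqrt{\frac{1-\Delta}\Delta}\;\mathbb E\big[(\bar f(Z,Y)-f(\xi,Y))\,\zeta\,\big|\,\xi,Y\big].$$

The coordinates of $\zeta$ are orthonormal, so Bessel's inequality yields $\|\nabla_x\hat f\|\le\eta/\sqrt\Delta$. By Theorem 5.1 and (12),

$$\mu\le\eta+\big\|\mathbb E[\hat f\,|\,\xi]\big\|\le\frac{9\eta}{\sqrt\Delta}+3\theta\le C\sqrt{\frac\mu{n\Delta}}+\frac C{n\Delta}+3\theta.$$

It follows that $\mu\le C/(n\Delta)+6\theta$, as required. $\square$

The next proof uses a change of measure on all the simulated variables, a device familiar from Andrieu, Doucet and Holenstein (2010).

*Proof of Theorem 4.1.* Put $z_j:=\int\lambda_j\,d\gamma$, and let $\pi_j$ be the distribution $z_j^{-1}\lambda_j\,d\gamma$. Since the increments sum to $y$, we have $\psi(y)z_n=\varphi(y)$.

For fixed increments and every measurable $u\ge0$, we claim that

$$\mathbb E[\bar w_1\cdots\bar w_j\,u(\xi_j)]=\int u\,\lambda_j\,d\gamma.\tag{13}$$

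This holds for $j=0$. At stage $j$, averaging over the selection replaces $\bar w_ju(\xi_j)$ by $n^{-1}\sum_i(w_ju)(\xi_j^i)$. The Metropolis steps preserve $\lambda_{j-1}d\gamma$. By the induction hypothesis, each $i$ therefore contributes $n^{-1}\int w_ju\,\lambda_{j-1}d\gamma$. This proves (13). Taking $j=n$ and $u=1$ proves unbiasedness.

*Change of measure.* Consider three laws for $y$ and all the variables generated by the algorithm. Under $\mathbb Q$, we draw $y$ from $\psi$ and run the algorithm. Under $\mathbb A$, we draw $y$ from $\varphi$ and run it. Finally, $d\mathbb T:=\bar w_1\cdots\bar w_n\,d\mathbb Q$. Since $d\mathbb A=z_n\,d\mathbb Q$,

$$\mathbb E\|\hat\varphi_n-\varphi\|_1=\|\mathbb T-\mathbb A\|_1.\tag{14}$$

Under $\mathbb Q$ the increments are independent with the $N(0,I/n)$ density, which we denote by $\psi_n$. We may thus regard $v_j$ as drawn just after the $j$th chain has been run. The joint density of $v_j$ and the selected index $i$, multiplied by $\bar w_j$, is

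$$\psi_n(v_j)\,\frac{w_j(\xi_j^i)}{n\bar w_j}\,\bar w_j=\frac1n\,\psi_n\big(v_j-G(\xi_j^i)/n\big).$$

Under $\mathbb T$, therefore, stage $j$ runs the same chain, selects $\xi_j$ uniformly from its states, and then draws $v_j$ from $N(G(\xi_j)/n,I/n)$.

By (13), the law of $(\xi_j,v_1,\dots,v_j)$ under $\mathbb T$ is

$$\gamma(dx)\prod_{l\le j}\psi_n\big(v_l-G(x)/n\big)\,dv_l.\tag{15}$$

In particular, $(\xi_n,y)$ has the law of $(\xi,Y)$. Comparing the laws of this pair under $\mathbb T$ and $\mathbb A$ shows that the second error in the theorem is at most (14).

It remains to bound (14). We may assume $n\ge64\sigma^2d$, since otherwise the right side of (4) exceeds $2$ for a suitable $C$. Pinsker's inequality gives

$$\|\mathbb T-\mathbb A\|_1^2\le2\sum_{j=1}^nI_j,\qquad I_j:=\mathbb E_{\mathbb T}\log\frac{\bar w_j}{z_j/z_{j-1}}.\tag{16}$$

*One stage.* Fix $j$ and work under $\mathbb T$. Given the earlier increments, $v_j$ has density $\psi_nz_j/z_{j-1}$, by (15). Given also the $j$th chain, it has density $\psi_n\bar w_j$. Put

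$$\bar G:=\int G\,d\pi_{j-1},\qquad a_i:=G(\xi_j^i)-\bar G,\qquad\psi^*:=\psi_n(\cdot-\bar G/n).$$

Then $I_j$ is the expected Kullback–Leibler divergence of $\psi_n\bar w_j$ from $\psi^*$, minus that of $\psi_nz_j/z_{j-1}$ from $\psi^*$. Drop the second divergence, and bound the first by the $\chi^2$ divergence. A Gaussian integral gives

$$I_j\le\frac1{n^2}\sum_{i,l=1}^n\mathbb E_{\mathbb T}\big[e^{\langle a_i,a_l\rangle/n}-1\big].$$

By (15) the chain is stationary, so the $a_i$ have a common distribution. Using $e^t-1\le t+\frac12t^2e^{|t|}$, and writing $\Phi(t):=t^4e^{t^2/n}$, we obtain

$$I_j\le\frac1n\,\mathbb E_{\mathbb T}\Big|\frac1n\sum_ia_i\Big|^2+\frac1{n^2}\,\mathbb E_{\mathbb T}\Phi(|a_1|).\tag{17}$$

The vector $a_1$ is the difference between $G(\xi_{j-1})-G(0)$ and its conditional expectation, where $\xi_{j-1}\sim\gamma$. As $\Phi$ is convex and increasing on $[0,\infty)$, Jensen's inequality and $n\ge64\sigma^2d$ give

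$$\mathbb E_{\mathbb T}\Phi(|a_1|)\le\mathbb E\Phi(4\sigma|\xi|)\le256\,\sigma^4\,\mathbb E\big[|\xi|^4e^{|\xi|^2/(4d)}\big]\le C\sigma^4d^2.$$

For the first term of (17), put $s:=(j-1)/n$. If $s>0$, then by (15) the pair

$$\big(\xi_{j-1},\ (v_1+\dots+v_{j-1})/\sqrt s\big)$$

follows model (3) with $\sqrt s\,G$ in place of $G$, and $\lambda_{j-1}$ is proportional to its likelihood. If $s=0$, use the model with the zero map. Both models satisfy Assumption 3.1 with the same $\sigma$ and $L$.

Each coordinate of $G(\xi)-\mathbb EG(\xi)$ has fourth moment at most $C\sigma^4$. Applying Theorem 5.2 to these $k$ functions gives

$$\mathbb E_{\mathbb T}\Big|\frac1n\sum_ia_i\Big|^2\le C\sigma^2d\Big(\frac{\sigma^2d\log^2n}n+\theta\Big).$$

Substitute both bounds into (17) and sum over $j$. Then (14) and (16) give (4). $\square$

*Proof of Proposition 4.1.* Let $k=2m$. For a constant $\beta$ to be chosen, define

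$$G_a(x):=\beta\,P_a(\operatorname{sgn}x)\min_{i\in S_a}|x_i|,\qquad a=1,\dots,k.$$

Each $G_a$ is continuous and piecewise linear. On each piece its gradient is $\pm\beta$ times a coordinate vector with index in $S_a$. Hence $G$ is Lipschitz with constant $L_b:=\beta\sqrt b$.

Given a string $z\in\{-1,1\}^k$, draw fresh $\xi$ and $W$, and set $y_a:=\beta z_a\min_{i\in S_a}|\xi_i|+W_a$. Obtain $y'$ by multiplying the coordinates of $y$ by independent uniform signs. Run the algorithm independently at both points, and accept if $\hat\varphi(y)>\hat\varphi(y')$. If $z$ is uniform, the pair $(y,y')$ is exchangeable, so the test accepts with probability at most $1/2$.

Suppose instead that $z$ is the output of $P$ on a uniform input. The signs and magnitudes of a standard normal vector are independent, so $y$ has density $\varphi$. The density $\varphi^\circ$ of $y'$ is the average of $\varphi$ over sign changes, and $\varphi^\circ(y')=\varphi^\circ(y)$.

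Let $\mathcal N$ be the set of points whose sign pattern differs from some string in the range of $P$ in at most $k/20$ places. Choose $\beta$, depending only on $b$, so that each sign of $y$ differs from $z_a$ with probability at most $1/2000$. Markov's inequality gives $\int_{\mathcal N}\varphi\ge0.99$. A Hamming ball of radius $k/20$ has at most $2^{0.3k}$ elements, so $\int_{\mathcal N}\varphi^\circ\le2^{-k/5}$.

For large $k$, it follows that $\varphi(y)>200\varphi^\circ(y)$ with probability at least $0.98$. By the error bound and Markov's inequality, each of the events

$$\hat\varphi(y)\ge\varphi(y)/2,\qquad\hat\varphi(y')\le100\varphi^\circ(y')$$

also has probability at least $0.98$. When all three events occur, the test accepts. $\square$

*Proof of Proposition 6.1.* Regard the path $X=(X_1,\dots,X_T)$ as a function of $\xi=(W_1,\dots,W_T)$. Let $X^\circ$ be the path obtained by setting $x_0$ and every $r_t$ to zero. It is linear in $\xi$.

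For two shock sequences, let $e_t$ and $e'_t$ be the lengths of the resulting differences in $X_t$ and in $X_t-X_t^\circ$. Let $\omega_t$ be the length of the difference in $W_t$. Then $e_0=e'_0=0$, and

$$e_t\le\alpha e_{t-1}+\omega_t,\qquad e'_t\le\alpha e'_{t-1}+\delta e_{t-1}.$$

Taking Euclidean norms over $t$ shows that $X$ is $(1-\alpha)^{-1}$-Lipschitz and $X-X^\circ$ is $\delta(1-\alpha)^{-2}$-Lipschitz. The first bound applies to $X^\circ$ as well.

Thus $(O_1,\dots,O_T)$ has the form (3), with noise $(V_1,\dots,V_T)$ and

$$d\le kT,\qquad\sigma=\frac{\sqrt2\,b}{1-\alpha},\qquad L=\frac{b\delta}{(1-\alpha)^2}.$$

Condition (7) implies (5), so Corollary 4.1 proves (iii). The same constants with $b=1$ apply to $X_T=g_T(X_{T-1})+W_T$, with noise $W_T$. This proves (i).

For (ii), the transition is an $\alpha$-contraction in the $1$-Wasserstein metric. It therefore has a stationary distribution with finite mean. Let $X^*_t$ be a stationary solution driven by the same shocks as $X_t$. Stationarity and $|g(x_0)-x_0|\le\sqrt k$ give $\mathbb E|X_0^*-x_0|\le2\sqrt k/(1-\alpha)$. Since $\|\psi(\cdot-z)-\psi(\cdot-z')\|_1\le|z-z'|$,

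$$\|\varphi_\tau-\varphi_\infty\|_1\le\mathbb E|g(X_{\tau-1})-g(X^*_{\tau-1})|\le\frac{2\sqrt k\,\alpha^\tau}{1-\alpha}.$$

This is at most $\varepsilon/2$ for

$$\tau:=\Big\lceil\frac1{1-\alpha}\log\frac{4\sqrt k}{(1-\alpha)\varepsilon}\Big\rceil.$$

Apply (i) with horizon $\tau$ and accuracy $\varepsilon/2$. Doing so changes the logarithm in (7) by at most a universal factor. $\square$
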